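# Modal Logics for Qualitative Possibility with Several Sources

Claude

*Autonomous unpublished manuscript*

## Abstract

Boutilier's logic CO describes a possibility ranking using operators for accessible and inaccessible worlds. When $d$ sources each supply a ranking, the comparisons on which they agree form a partial ordering. We ask how the logic of this ordering depends on $d$. Plausibility comparisons, beliefs and conditionals cannot tell two sources from any larger number, but the full language has a different logic for every $d$. Satisfiability is NP-complete for one source, PSPACE-complete for two, NEXPTIME-complete for each fixed $d\ge3$, and PSPACE-complete again when the number of sources is unbounded. With the standard rules, only the first and last of these logics are finitely axiomatizable. Our axiomatizations use an axiom missing from the published calculus for CO, which we show to be incomplete.

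## 1 Introduction

A possibility distribution ranks worlds by plausibility. Boutilier (1992) showed that qualitative reasoning about such a ranking can be carried out in the bimodal logic CO. Its operator $\Box$ ranges over the worlds at least as possible as the current one, while $\overleftarrow{\Box}$ ranges over the remaining, *inaccessible*, worlds. He closes by suggesting that partially ordered degrees of possibility be treated in the same way.

Partial orders arise naturally when information comes from several sources (cf. Dubois, Lang and Prade 1992). Each of $d$ experts supplies a distribution, and we accept a comparison when all of them do. The modal language speaks only of this common ordering, and has no names for the experts. Does their number matter to the logic?

We show that it does, and determine how. Every $d$ gives a different logic, with the following properties.

| Number of sources | Satisfiability | Finitely axiomatizable (standard rules) |
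|---|---|---|
| 1 | NP-complete | yes |
| 2 | PSPACE-complete | no |
| any fixed $d\ge3$ | NEXPTIME-complete | no |
| unbounded | PSPACE-complete | yes |

The main result is the third row. Unless PSPACE = NEXPTIME, it is harder to reason about three experts than about an unknown number of them. The lower bound needs only conjunctions of simple comparisons between propositional sentences.

The operator for inaccessible worlds is due to Humberstone (1983). Lutz and Sattler (2000) showed that adding such operators to basic modal logic makes it EXPTIME-complete, and extended the upper bound to transitive relations. Pratt-Hartmann and Tendera (2019) proved the finite model property for a first-order fragment that accommodates one transitive relation and its complement. For preorders, our last row lowers the exponential bound to polynomial space. Neither paper restricts the number of rankings, which is the *dimension* of the ordering (Dushnik and Miller 1941). In dimension two we rely on the Cone Logic of Montanari, Puppis and Sala (2015), and in dimension one on tense logic. We know of no published complexity bounds for this language in dimension three or more. Deciding whether an explicitly given order has dimension at most three is NP-complete (Yannakakis 1982). Our lower bound faces a further obstacle, since a short sentence cannot prescribe an exponentially large order world by world.

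In the next section we define the logics and show that they are distinct. Section 3 establishes their complexity. In Section 4 we turn to axiomatization, where we also correct the completeness theorems for CO and CO\* stated in (Boutilier 1992).

## 2 A Modal Representation of Several Sources

### 2.1 The Logics $\mathrm{CO}_d$

A *model* consists of a nonempty set $W$ of worlds, a reflexive and transitive relation $R$ on $W$, and a valuation of the atoms. Distinct worlds may satisfy the same atoms. If $wRv$ we say that $w$ *sees* $v$, meaning that $v$ is at least as possible as $w$. A CO-model is a model in which any two worlds are comparable.

The sentence $\Box A$ holds at $w$ if $A$ holds at every world that $w$ sees, and $\overleftarrow{\Box}A$ holds if $A$ holds at every world that $w$ does not see. We write $\overleftrightarrow{\Box}A$ for $\Box A\wedge\overleftarrow{\Box}A$. The duals are $\Diamond$, $\overleftarrow{\Diamond}$ and $\overleftrightarrow{\Diamond}$.

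**Definition** A *$d$-source model* is a model with maps $\pi_0,\dots,\pi_{d-1}:W\to[0,1]$ such that
$$wRv\quad\text{iff}\quad\pi_k(w)\le\pi_k(v)\text{ for all }k<d.$$
A sentence is *$d$-satisfiable* if it holds at a world of such a model, and *$\infty$-satisfiable* if it holds at a world of some model. The corresponding sets of valid sentences are $\mathrm{CO}_d$ and $\mathrm{CO}_\infty$.

Closing a world under witnesses for the subformulas of a sentence gives a countable submodel in which they keep their truth values. Every countable total preorder can be represented by rationals in $(0,1)$. We may therefore use arbitrary total preorders, or real-valued maps, as sources, and normalizing them changes nothing. In particular, $\mathrm{CO}_1$ is the set of CO-valid sentences. The models for $\mathrm{CO}_\infty$ are those of Boutilier's logic CT4O.

We will use three abbreviations:
$$\begin{aligned}
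\mathrm{Some}(A,B)&\equiv_{df}\overleftrightarrow{\Box}(A\supset\Diamond B),\\
\mathrm{All}(A,B)&\equiv_{df}\overleftrightarrow{\Box}(A\supset\overleftarrow{\Box}\neg B),\\
\mathrm{None}(A,B)&\equiv_{df}\overleftrightarrow{\Box}(A\supset\Box\neg B).
\end{aligned}$$
They say that each $A$-world sees some, all or none of the $B$-worlds. The first is Boutilier's "$B$ is at least as plausible as $A$." For propositional $A$ and $B$ we call these, together with $\overleftrightarrow{\Diamond}A$, *basic statements*.

### 2.2 Types

Fix a sentence $\alpha$, rewritten using $\neg,\wedge,\Diamond,\overleftarrow{\Diamond}$. Let $\Sigma$ be its set of subformulas and let $n=|\Sigma|$. A *type* is a set $t\subseteq\Sigma$ that respects $\neg$ and $\wedge$, and contains $\Diamond A$ whenever $A\in t$ and $\Diamond A\in\Sigma$. Its *demands* are its members of the form $\Diamond A$ or $\overleftarrow{\Diamond}A$. Its *profile* is
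$$\sigma(t)=\{\Diamond A:\Diamond A\in t\}\cup\{\overleftarrow{\Diamond}A:\overleftarrow{\Diamond}A\in\Sigma\setminus t\}.$$
We write $t\triangleright s$ if $\overleftarrow{\Diamond}A\in\Sigma\setminus t$ for some $A\in s$. In that case a world of type $t$ must see every world of type $s$. The profile of a type determines its demands, and
$$\sigma(s)\subseteq\sigma(t)\text{ and }s\triangleright r\quad\text{imply}\quad t\triangleright r.\tag{1}$$

**Definition** A *layout* is a preorder $(W,R)$ whose points $w$ are labeled by types $t(w)$, with profiles $\sigma(w)$, such that

**(L1)** $wRv$ implies $\sigma(v)\subseteq\sigma(w)$;

**(L2)** $t(w)\triangleright t(v)$ implies $wRv$.

A point $v$ with $A\in t(v)$ *meets* the demand $\Diamond A$ of $w$ if $wRv$, and meets the demand $\overleftarrow{\Diamond}A$ of $w$ if not $wRv$.

**Lemma 1** *A model, labeled by the subformulas true at each world, is a layout in which all demands are met. Conversely, every layout in which all demands are met arises in this way.*

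The first claim follows from the truth conditions and transitivity. For the second, read the valuation from the labels and argue by induction on subformulas. Demands in $t(w)$ are true because they are met. Conversely, let $A\in t(v)$. If $wRv$ and $\Diamond A\in\Sigma$, then $\Diamond A\in t(w)$ by (L1). If not $wRv$ and $\overleftarrow{\Diamond}A\in\Sigma$, then $\overleftarrow{\Diamond}A\in t(w)$ by (L2). ∎

When the number of sources is unrestricted, types alone suffice.

**Definition** A type $s$ containing $A$ is a *witness* for $\Diamond A$ at $t$ if $\sigma(s)\subseteq\sigma(t)$, and for $\overleftarrow{\Diamond}A$ at $t$ if not $t\triangleright s$. A set $T$ of types is *coherent* if

**(C1)** $t\triangleright s$ implies $\sigma(s)\subseteq\sigma(t)$, for $t,s\in T$;

**(C2)** every demand of a member of $T$ has a witness in $T$.

**Lemma 2** *The sentence $\alpha$ is $\infty$-satisfiable iff it belongs to a member of a coherent set. It then has a model with at most $3\cdot2^n$ worlds.*

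The types realized in a model are coherent by Lemma 1. For the converse we adapt a construction of Pratt-Hartmann and Tendera (2019, Lemma 4). On $T\times\{0,1,2\}$, let $(t,i)$ see $(s,j)$ iff the two are equal, or $t\triangleright s$, or both $j=0$ and $\sigma(s)\subseteq\sigma(t)$. Conditions (L1) and (L2) hold, and transitivity follows from (L1) and (1). A $\Diamond$-demand of $(t,i)$ with witness $s$ is met by $(s,0)$. A $\overleftarrow{\Diamond}$-demand with witness $s$ is met by $(s,j)$ for $j\notin\{0,i\}$. ∎

### 2.3 Counting Sources

If $w$ does not see $v$, some source *reverses* the pair $(w,v)$, that is, $\pi_k(w)>\pi_k(v)$. We use a standard observation from dimension theory:
$$\text{if }wRv'\text{ and }w'Rv,\text{ then no source reverses both }(w,v)\text{ and }(w',v').\tag{2}$$
Otherwise $\pi_k(w)>\pi_k(v)\ge\pi_k(w')>\pi_k(v')\ge\pi_k(w)$.

A *separator* is a pair $(a,b)$ of new atoms for which we assert $\overleftrightarrow{\Diamond}a\wedge\overleftrightarrow{\Diamond}b\wedge\mathrm{None}(a,b)$. Separators $(a,b)$ and $(a',b')$ *clash* if $\mathrm{All}(a,b')\wedge\mathrm{All}(a',b)$ holds. Let $\Delta_d$ say that $(a_k,b_k)$, for $k<d$, are pairwise clashing separators.

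**Example** The sentence $\Delta_3$ describes a panel that unanimously finds $b_l$-worlds at least as possible as $a_k$-worlds when $k\ne l$, but never when $k=l$. Each of the three failures needs a dissenter, and by (2) nobody can fill two of these roles. The panel has at least three members.

Once $\Delta_d$ is asserted, we can speak of an individual source. For propositional $A,B$, let $A<_kB$ say that a further pair $(a,b)$ is a separator, that it clashes with $(a_l,b_l)$ for all $l\ne k$, and that $\mathrm{All}(A,b)\wedge\mathrm{All}(a,B)$. Each such sentence has its own pair of atoms.

**Lemma 3** *(a) $\Delta_d$ has no model with fewer than $d$ sources. In a $d$-source model of $\Delta_d$, the sources can be numbered so that each true sentence $A<_kB$ implies*
$$\pi_k(w)<\pi_k(v)\quad\text{for all $A$-worlds $w$ and $B$-worlds $v$.}\tag{3}$$
*(b) Suppose a finite $d$-source model satisfies (3) for finitely many triples $(A,k,B)$, where each $A$ and $B$ has an atom as a conjunct. Then $\Delta_d$ and all these sentences $A<_kB$ can be made true by adding finitely many worlds, each satisfying one separator atom and no other atom.*

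For (a), represent each separator by one $a$-world and one $b$-world. By (2), the pairs representing $(a_k,b_k)$ are reversed by disjoint nonempty sets of sources. If there are just $d$ sources, number them so that $k$ reverses the $k$th pair. The separator of $A<_kB$ can then be reversed only by $k$, which gives $\pi_k(w)\le\pi_k(b)<\pi_k(a)\le\pi_k(v)$.

For (b), rescale the model into $(0,1)^d$ and make the separator atoms false throughout. For each triple choose $0<\theta<\theta'<1$ with $\pi_k\le\theta$ on $A$-worlds and $\pi_k\ge\theta'$ on $B$-worlds. Add an $a$-world with value $\theta'$ in source $k$ and $0$ elsewhere, and a $b$-world with value $\theta$ in source $k$ and $1$ elsewhere. Do the same for $(a_k,b_k)$ with $\theta=1/3$ and $\theta'=2/3$. No new world satisfies any $A$ or $B$, and the required comparisons follow from these values. ∎

We also need the usual sentence generating a binary tree (Ladner 1977). Let $\Gamma_m$ be the conjunction of $\overleftrightarrow{\Diamond}r_0$ and, for $0\le i<m$,

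- $\mathrm{Some}(r_i,\ r_{i+1}\wedge x_{i+1})$ and $\mathrm{Some}(r_i,\ r_{i+1}\wedge\neg x_{i+1})$;
- $\mathrm{None}(r_i\wedge\ell,\ r_{i+1}\wedge\neg\ell)$ for each literal $\ell$ over $x_1,\dots,x_i$.

In a model of $\Gamma_m$, every valuation of $x_1,\dots,x_m$ occurs at an $r_m$-world.

**Theorem 4** *We have $\mathrm{CO}_1\supsetneq\mathrm{CO}_2\supsetneq\cdots$, with intersection $\mathrm{CO}_\infty$. An $\infty$-satisfiable sentence with $n$ subformulas needs at most $3\cdot2^n$ sources. Some $\infty$-satisfiable sentences with $O(m^2)$ symbols need at least $2^m$.*

**Theorem 5** *A sentence built with the modalities $\Box$ and $\overleftrightarrow{\Box}$ alone is $\infty$-satisfiable iff it is $2$-satisfiable.*

Boutilier's plausibility comparisons, belief operator and conditional all fall under Theorem 5. Counting beyond two requires inaccessibility itself. (For a related blindness of $\Box$ to dimension, see (Goldblatt 1980).)

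The inclusions in Theorem 4 hold because a source may be repeated, and they are strict by Lemma 3. A model with $N$ worlds is an $N$-source model: for each world $u$, take the indicator of the set of worlds that $u$ sees. Lemma 2 now gives the upper bound and the intersection.

For the lower bound, conjoin $\Gamma_m$ with $\overleftrightarrow{\Box}(r_m\supset\overleftarrow{\Diamond}b)$ and with $\mathrm{All}(r_m\wedge\ell,\ b\wedge\neg\ell)$ for each literal $\ell$ over $x_1,\dots,x_m$. To satisfy this, take the binary tree of depth $m\ge1$. For each leaf add a $b$-world with the same $x$-values, seen by every tree node except that leaf. Now take any model of the sentence. For each valuation $u$, choose an $r_m$-world $w_u$ with that valuation and a $b$-world $v_u$ that it does not see. Then $v_u$ has valuation $u$, so $w_uRv_{u'}$ whenever $u\ne u'$. By (2), there are at least $2^m$ sources. ∎

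For Theorem 5, replace a countable model by its nonempty finite $R$-paths, each seeing its extensions. A path satisfies the same sentences in $\Box$ and $\overleftrightarrow{\Box}$ as its last world. Fix a linear order on worlds. Order the paths lexicographically once by this order and once by its reverse, with prefixes first in both cases. The intersection of these two orders is the prefix order. ∎

## 3 The Cost of Inference

**Theorem 6** *The $d$-satisfiability problem is NP-complete for $d=1$, PSPACE-complete for $d=2$ and $d=\infty$, and NEXPTIME-complete for each finite $d\ge3$. In the last case hardness holds for conjunctions of basic statements, whether or not models are required to be finite.*

### 3.1 Three or More Sources: The Lower Bound

Fix $d\ge3$. A *dependency quantified Boolean formula* consists of a propositional sentence $\psi(x_1,\dots,x_m,y_1,\dots,y_h)$ and sets $D_j\subseteq\{x_1,\dots,x_m\}$. It is true if there are Boolean functions $f_j$, each depending only on $D_j$, such that $\psi(x,f(x))$ holds for all $x$. Deciding truth is NEXPTIME-complete (Peterson, Reif and Azhar 2001). Adding a dummy variable, we assume each $D_j$ is nonempty.

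The sentence $\Gamma_m$ provides a world for each $x$. The difficulty is to make worlds on unrelated branches agree on $y_j$ whenever they agree on $D_j$. We pass copies of these worlds through a series of stages. Each step has a *key* variable, and constrains the relative order of two different valuations that agree on the key. If they agree on all of $D_j$, a run of steps with keys in $D_j$ cannot exchange them. We then demand that it exchange the valuations where $y_j$ is false with those where it is true. When $y_j$ is a function of $D_j$, a radix sort does this.

**The sentence.** For each $j$, list $D_j$ as $z_1,\dots,z_e$ and form the block
$$y_j,\ z_1,\dots,z_e,\ z_e,\dots,z_1,\ y_j.$$
Concatenate the blocks to get keys $\kappa_0,\dots,\kappa_{L-1}$. Step $t$ leads from stage $t$ to stage $t+1$ and has key $\kappa_t$. If block $j$ starts at step $\tau$, put $\mu_j=\tau+1$ and $\nu_j=\tau+1+2e$. Both are odd, and $\kappa_t\in D_j$ for $\mu_j\le t<\nu_j$.

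Write $[t]$ for $t\bmod3$. Take stage atoms $s_0,\dots,s_L$, where $s_0$ is $r_m$. Let $\Theta$ be the conjunction of the following.

**(H1)** $\Delta_d$, $\Gamma_m$ and $\mathrm{None}(s_0\wedge\neg\psi,\top)$.

**(H2)** $\mathrm{Some}(s_t\wedge\kappa,\ s_{t+1}\wedge\kappa)$ and $\mathrm{None}(s_t\wedge\kappa\wedge\ell,\ s_{t+1}\wedge\kappa\wedge\neg\ell)$, for $t<L$, $\kappa\in\{\kappa_t,\neg\kappa_t\}$, and each literal $\ell$ over $x,y$.

**(H3)** $s_t<_ks_{t+1}$, for $t<L$ and each source $k\notin\{[t],[t+1]\}$.

**(H4)** $(s_{\mu_j}\wedge\neg y_j)<_{[\mu_j]}(s_{\mu_j}\wedge y_j)$ and $(s_{\nu_j}\wedge y_j)<_{[\nu_j]}(s_{\nu_j}\wedge\neg y_j)$, for each $j$.

This is a conjunction of basic statements, computable in polynomial time.

**From a model to functions.** Take a $d$-source model of $\Theta$, with sources numbered as in Lemma 3. Every valuation of $x$ occurs at an $s_0$-world, and all $s_0$-worlds satisfy $\psi$. It suffices to show that $s_0$-worlds agreeing on $D_j$ agree on $y_j$.

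Suppose $p_0$ and $q_0$ agree on $D_j$, with $y_j$ false at $p_0$ and true at $q_0$. By (H2) there are chains $p_0Rp_1R\cdots Rp_L$ and $q_0Rq_1R\cdots Rq_L$, with $s_t$ true at $p_t$ and $q_t$, along which the values of $x,y$ are constant.

Let $\mu_j\le t<\nu_j$. The chains agree on $\kappa_t$ and differ on $y_j$. So $p_t$ does not see $q_{t+1}$, and $q_t$ does not see $p_{t+1}$. By (H3), only sources $[t]$ and $[t+1]$ can reverse these pairs. If $k$ reverses the first, then
$$\pi_k(p_{t+1})\ge\pi_k(p_t)>\pi_k(q_{t+1})\ge\pi_k(q_t),$$
so $k$ strictly prefers $p$ to $q$ at both stages. A source reversing the second pair strictly prefers $q$ at both stages. Thus $[t]$ and $[t+1]$ take opposite sides.

Let $\epsilon_t$ be the sign of $\pi_{[t]}(p_t)-\pi_{[t]}(q_t)$. We have shown that $\epsilon_{t+1}=-\epsilon_t$ in this range. Since $\nu_j-\mu_j$ is even, $\epsilon_{\mu_j}=\epsilon_{\nu_j}$. But (H4) makes the first negative and the second positive, a contradiction.

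**From functions to a model.** Let $U$ consist of the $2^m$ valuations $(x,f(x))$. Write $\langle c_1,\dots,c_i\rangle$ for the linear order that sorts $U$ by $c_1$, then by $c_2$, and so on, with false before true and remaining ties broken lexicographically on $x$. To the stages $\tau,\dots,\tau+2e+2$ of block $j$ assign the orders
$$\langle\,\rangle,\ \langle y_j\rangle,\ \langle z_1,y_j\rangle,\ \dots,\ \langle z_e,\dots,z_1,y_j\rangle=\langle z_e,\dots,z_1,\neg y_j\rangle,\ \dots,\ \langle z_1,\neg y_j\rangle,\ \langle\neg y_j\rangle,\ \langle\,\rangle.$$
The equality holds because $y_j$ is a function of $D_j$. Call the order at stage $t$ $P_t$, and put $P_{-1}=P_{L+1}=\langle\,\rangle$. Step $t$ adds or removes a leading criterion on the variable $\kappa_t$. Hence
$$P_t\text{ and }P_{t+1}\text{ agree on pairs with the same value of }\kappa_t.\tag{4}$$

Let $\mathrm{rank}_t(u)\in\{0,\dots,2^m-1\}$ be the position of $u$ in $P_t$, and define
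$$g_t(u)=t-(-1)^t\,\mathrm{rank}_t(u)/2^{m+2}.$$
This is within $1/4$ of $t$. It increases along $P_t$ for odd $t$ and decreases for even $t$.

For $u\in U$ and $0\le t\le L$, create a world $(u,t)$ satisfying $s_t$ and the valuation $u$. Give it the value $g_i(u)$ in source $[i]$ for $i=t-1,t,t+1$, and the value $t$ in each source $k\ge3$. Here and below, unmentioned atoms are false.

Passing from $(u,t)$ to $(u,t+1)$ leaves sources $[t]$ and $[t+1]$ unchanged. In every other source, all of stage $t$ lies strictly below all of stage $t+1$. So $(u,t)$ sees $(u,t+1)$, and the inequalities (3) hold for (H3). They hold for (H4) because $\mu_j$ and $\nu_j$ are odd, $P_{\mu_j}=\langle y_j\rangle$ and $P_{\nu_j}=\langle\neg y_j\rangle$. If $u\ne v$ agree on $\kappa_t$, then by (4) the maps $g_t$ and $g_{t+1}$ order them oppositely, so $(u,t)$ does not see $(v,t+1)$. This gives (H2).

Next, for each bit string $\beta$ of length $i<m$, add an $r_i$-world whose first $i$ variables spell $\beta$. Its values in sources $2$ and $0$ are, respectively, the minima of $g_{-1}$ and $g_0$ over the members of $U$ extending $\beta$. Its other values are $-1$. These members form an interval in $\langle\,\rangle$, along which $g_{-1}$ increases and $g_0$ decreases. The two minima thus record the endpoints of the interval, and the world sees an $r_{i+1}$-world exactly when the latter extends $\beta$. Hence $\Gamma_m$ holds.

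Lemma 3(b) now completes a finite $d$-source model of $\Theta$. Its new worlds satisfy no stage or tree atom, so they disturb nothing already verified. ∎

### 3.2 Three or More Sources: The Upper Bound

We give a certificate of exponential size for a possibly infinite model. Suppose $\alpha$ holds in a $d$-source model.

A *point* will be a pair of worlds $(u,v)$ with $uRv$ and $\sigma(u)=\sigma(v)$. It has the label of $u$ and the source values of $v$. Any family of points, repetitions allowed, is a layout. Indeed, (L1) is inherited from the second components. If $(u,v)$ and $(u',v')$ are points with $t(u)\triangleright t(u')$, then $t(v)\triangleright t(u')$ by (1), so $vRu'Rv'$. This gives (L2).

Call a family *closed* if it meets all of its own $\Diamond$-demands. We claim that $(w,w)$ belongs to a closed family of size at most $(n+2)^{|\sigma(w)|+1}$, by induction on $|\sigma(w)|$.

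Let $\Diamond A_1,\dots,\Diamond A_l$ be the $\Diamond$-demands of $w$, and put $w_0=w$. If $w_{i-1}$ sees an $A_i$-world of profile $\sigma(w)$, let $w_i$ be one. Otherwise let $w_i=w_{i-1}$. Take $(w,w)$ and the points $(w_i,w_l)$ for $1\le i\le l$. These all have the same demands. In the first case, $(w_i,w_l)$ meets $\Diamond A_i$ for all of them. In the second, $w_l$ sees an $A_i$-world $v$, necessarily of smaller profile, and we add a closed family containing $(v,v)$. We have used at most $n+1$ points and $n$ smaller families, which proves the claim.

Let $N=(nd+1)(n+2)^{n+1}$. We construct closed $N$-tuples of points $B_1,B_2,\dots$, called *blocks*, each containing a point whose label includes $\alpha$. Given the earlier blocks, consider $\overleftarrow{\Diamond}A\in\Sigma$ and a source $k$. Only finitely many earlier points lie strictly above some $A$-world in source $k$. If there are any, a single $A$-world $v$ lies strictly below them all in that source. Put these points $(v,v)$ and an $\alpha$-point in the new block, close it, and pad it by repetition. A $\overleftarrow{\Diamond}$-demand of a point is true at its second component, so it is met in *every* later block.

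The *pattern* of two blocks $B_i,B_j$, with $i<j$, records the labels and the $d$ total preorders on the concatenated tuple. By Ramsey's (1930) theorem, there are three blocks whose three pairs have the same pattern. We obtain a layout on $\{1,2,3\}\times\{1,\dots,N\}$, ordered by the intersection of $d$ total preorders, such that:

- the three pairs of blocks have the same pattern;
- the $\Diamond$-demands of block 1 are met in block 1, and its $\overleftarrow{\Diamond}$-demands in block 2;
- some label contains $\alpha$.

Such a certificate can be guessed and checked in exponential time.

Conversely, given a certificate, take an infinite sequence of blocks and give every pair the common pattern. This is well defined, since the first condition makes the three blocks internally alike. Any three points are arranged like three points of the certificate, so we have $d$ total preorders and a layout. Each demand is met in its own block or the next. By Lemma 1, $\alpha$ is $d$-satisfiable. ∎

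### 3.3 Arbitrarily Many Sources

Here we search for a coherent set by eliminating types, as in (Pratt 1979). In general such a procedure may take exponentially many rounds. We show that transitivity limits it to a cubic number.

For each $\overleftarrow{\Diamond}A\in\Sigma$, choose $K_A\subseteq\Sigma$. Let $T_0$ consist of the types $t$ such that, for all these $A$,
$$A\in t\ \text{ implies }\ \sigma(t)\subseteq K_A,\qquad\overleftarrow{\Diamond}A\notin t\ \text{ implies }\ K_A\subseteq\sigma(t).$$
Then $T_0$ satisfies (C1). Every coherent $T$ is contained in such a $T_0$: take $K_A$ to be the union of the profiles of the members of $T$ containing $A$.

Let $T_{r+1}$ consist of the members of $T_r$ all of whose demands have witnesses in $T_r$. The limit of this sequence is the largest coherent subset of $T_0$. A type has *rank* $r$ if it lies in $T_r\setminus T_{r+1}$.

**Lemma 7** *No rank exceeds $n(n+1)(n+2)$.*

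A type of rank $r\ge1$ has a demand with a witness of rank $r-1$ and no witness in $T_r$. So a type of rank $m$ yields types $t_0,\dots,t_m$ and demands $\delta_1,\dots,\delta_m$ such that $t_r$ has rank $r$, the type $t_{r-1}$ is a witness for $\delta_r$ at $t_r$, and no member of $T_r$ is. Members of $T_0$ with equal profiles have the same demands and witnesses, and so are eliminated together. Hence the profiles of the $t_r$ are distinct. Let $c_r=|\sigma(t_r)|$.

Call an index $r\ge1$ *fresh* if $c_r<c_q$ for every earlier index $q$ with $\delta_q=\delta_r$. There are at most $n(n+1)$ fresh indices. We claim that $c_r<c_{r+1}$ whenever neither $r$ nor $r+1$ is fresh.

If $\delta_{r+1}$ is a $\Diamond$-demand, then $\sigma(t_r)\subsetneq\sigma(t_{r+1})$ and we are done. Suppose it is $\overleftarrow{\Diamond}A$. Since $r+1$ is not fresh, some $q\le r$ has $\delta_q=\overleftarrow{\Diamond}A$ and $c_q\le c_{r+1}$. Since $r$ is not fresh, we can take $q<r$. Now $t_r$ contains $A$ and lies in $T_q$, so it is not a witness for $\delta_q$ at $t_q$. This means $t_q\triangleright t_r$. By (C1), $c_r<c_q\le c_{r+1}$, as claimed.

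Thus a run of indices that are not fresh has length at most $n+1$. Index 1 is fresh, so $m\le n(n+1)(n+2)$. ∎

Membership in $T_r$ can be tested by a recursion of depth $r$, trying candidate witnesses one at a time. By Lemma 7, membership in the limit takes polynomial space. Trying all choices of the $K_A$ and all types containing $\alpha$ decides $\infty$-satisfiability, by Lemma 2.

Satisfiability in S4 is PSPACE-hard (Ladner 1977). This gives the lower bound for $d=\infty$ and, by Theorem 5, for $d=2$.

### 3.4 One or Two Sources

We use two published results. Satisfiability for tense logic over $(\mathbb Q,<)$, with strict future and past operators $F$ and $P$, is in NP (Ono and Nakamura 1980; Litak and Wolter 2005). Satisfiability for Cone Logic over $\mathbb Q^2$ is in PSPACE (Montanari, Puppis and Sala 2015). The latter has modalities $\langle N\rangle,\langle S\rangle$ for the open vertical rays from a point, and $\langle NE\rangle,\langle SE\rangle,\langle NW\rangle,\langle SW\rangle$ for the quadrants, taken strictly in the horizontal coordinate and weakly in the vertical one.

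Both logics define modalities for the coordinatewise order and its complement. On the line, $\langle\le\rangle B$ is $B\vee FB$ and $\langle\not\le\rangle B$ is $PB$. In the plane they are
$$B\vee\langle N\rangle B\vee\langle NE\rangle B\qquad\text{and}\qquad\langle NW\rangle B\vee\langle SW\rangle B\vee\langle S\rangle B\vee\langle S\rangle\langle SE\rangle B.$$
Together they let us quantify over all points.

Place a countable $d$-source model in $\mathbb Q^d$. At each occupied position keep $n$ worlds, with repetitions: for each $A\in\Sigma$, an $A$-world at that position if there is one, and any world there otherwise. All demands remain met.

Take an atom $o$ for "occupied" and atoms $p_{A,i}$ for "the $i$th world here satisfies $A$." Write $\hat A$ for $o\wedge\bigvee_ip_{A,i}$. Assert that $\hat\alpha$ holds somewhere, and that at every occupied point, for each $i$, the atoms $p_{A,i}$ respect the connectives and satisfy
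$$p_{\Diamond A,i}\equiv\langle\le\rangle\hat A,\qquad p_{\overleftarrow{\Diamond}A,i}\equiv\langle\not\le\rangle\hat A.$$
This formula has polynomial size and is satisfiable if $\alpha$ is $d$-satisfiable. Conversely, given a model of the formula, put $n$ worlds at each occupied point. By induction on $A$, the $i$th satisfies $A$ iff $p_{A,i}$ holds there. This gives the upper bounds for $d=1,2$. Propositional satisfiability gives NP-hardness, completing the proof of Theorem 6. ∎

## 4 Axioms

### 4.1 One Source or Arbitrarily Many

The calculus given for CO in (Boutilier 1992) has the propositional tautologies, modus ponens, the rule Nec (from $A$ infer $\overleftrightarrow{\Box}A$), and the following schemata.

**K, K′** Distribution of $\Box$ and of $\overleftarrow{\Box}$ over $\supset$

**T** $\Box A\supset A$

**4** $\Box A\supset\Box\Box A$

**S** $A\supset\overleftarrow{\Box}\Diamond A$

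**H** $\overleftrightarrow{\Diamond}(\Box A\wedge\overleftarrow{\Box}B)\supset\overleftrightarrow{\Box}(A\vee B)$

The calculus CO\* adds $\overleftrightarrow{\Diamond}A$ for each satisfiable propositional $A$. It is intended for the CO-models in which every valuation occurs. Now consider the schema

**P** $\overleftarrow{\Diamond}A\supset\Box\overleftarrow{\Diamond}A$.

It is valid in every model: by transitivity, a world unseen by $w$ is unseen by everything $w$ sees.

**Theorem 8** *Neither of the above calculi for CO and CO\* derives all instances of P. Both become sound and complete for their intended models when P is added. The calculus for CO with P in place of S is sound and complete for $\mathrm{CO}_\infty$.*

For the first claim, take all valuations as worlds and single out one, $w$. Interpret $\Box$ by the universal relation and $\overleftarrow{\Box}$ by the relation $\{(w,w)\}$. Every axiom of CO\* holds everywhere; for H, note that its antecedent makes $A$ true everywhere. The rules preserve truth everywhere. But $\overleftarrow{\Diamond}\top$ holds only at $w$, so P fails there. Thus Theorems 1 and 2 of (Boutilier 1992) need amendment. Its semantic representation theorems do not depend on them.

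Soundness is routine. For completeness, let $\alpha$ be consistent in one of the amended calculi. Form the canonical model, with relations $R$ for $\Box$ and $Q$ for $\overleftarrow{\Box}$. Axiom T, and H with $B=A$, make $\overleftrightarrow{\Box}$ an S5 operator, whose canonical relation is $R\cup Q$. Restrict to the equivalence class of a world containing $\alpha$. Then $R\cup Q$ is universal, $R$ is a preorder, and P gives
$$wRv\text{ and }wQu\quad\text{imply}\quad vQu.\tag{5}$$

Label each world by its intersection with $\Sigma$. Axioms 4 and P give (L1). If $t(w)\triangleright t(v)$, then $wQv$ fails, so $wRv$. Hence the labels satisfy (C1), and $R$- and $Q$-successors supply the witnesses for (C2). Lemma 2 proves completeness for $\mathrm{CO}_\infty$.

If S is present, $wQv$ implies $vRw$, so any two worlds are comparable under $R$. We remove the overlap of $R$ and $Q$ by copying worlds, a method going back to Humberstone (1983; see also Goranko 1990). Take a copy $(w,0)$ of every world, and further copies $(w,i)$ for $i\ge1$ when $wQw$. Let $(w,i)$ see $(v,j)$ iff $wRv$ and either not $vRw$ or $j\le i$. This is a CO-model, and $(w,i)$ sees some copy of $v$ iff $wRv$.

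Also, $(w,i)$ fails to see some copy of $v$ iff $wQv$. If not $wRv$, both sides hold. If $wRv$ but not $vRw$, both fail. If $w$ and $v$ see each other, an unseen copy exists iff $vQv$, which by (5) is equivalent to $wQv$. By induction, copies satisfy the same sentences as their originals.

Finally, the extra axioms of CO\* and compactness put every valuation in the chosen equivalence class, and copying retains them all. ∎

### 4.2 A Bounded Number of Sources

No finite set of axioms suffices between these extremes.

**Theorem 9** *For $2\le d<\infty$, the logic $\mathrm{CO}_d$ is not generated by finitely many sentences under substitution, modus ponens and Nec.*

We use crowns, familiar from the first-order theory of dimension (Baker, Fishburn and Roberts 1972). For $N\ge3$, let $F_N$ have points $u_i,v_i$ with indices modulo $N$, and points $a_k,b_k$ for $1\le k\le d-2$. Apart from reflexivity, its relations are
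$$u_iRv_i,\qquad u_iRv_{i+1},\qquad u_iRb_k,\qquad a_kRv_i,\qquad a_kRb_l\quad(k\ne l).$$

First we show that $F_N$ cannot be represented by $d$ sources. By (2), the pairs $(a_k,b_k)$ use up at least $d-2$ sources, none of which reverses a pair $(u_i,v_j)$. So at most two sources reverse all the unrelated pairs $(u_i,v_j)$. For $i\ne j$, the point $u_i$ sees some $v_l$ that $u_j$ does not, so one of those sources puts $u_j$ strictly above $u_i$. There must therefore be two, and they order the $u_i$ strictly and oppositely. A point $u_j$ strictly between $u_i$ and $u_{i+1}$ would be below $v_{i+1}$ in both sources, which is impossible. Hence neighbors on the cycle are adjacent in a linear order. This fails for the least point, which has two neighbors.

Take an atom $p_w$ for each point of $F_N$. Let $\chi_N$ assert each $\overleftrightarrow{\Diamond}p_w$, together with $\mathrm{All}(p_w,p_v)$ when $wRv$ and $\mathrm{None}(p_w,p_v)$ otherwise. Every model of $\chi_N$ contains a copy of $F_N$. So $\neg\chi_N$ belongs to $\mathrm{CO}_d$, but is not valid on $F_N$.

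Next we show that a sentence $\alpha$ with $n$ subformulas that is satisfiable on $F_N$, where $N>2n$, is $d$-satisfiable. Call $v_i$ *rare* if some member of $\Sigma$ holds at $v_i$ and at no more than one other $v_j$. At most $2n$ points are rare, so we may assume $v_0$ is not. Split it into two incomparable points $v_0,v_N$ with the same label. Both are seen by the $a_k$, but $u_0$ sees only the first and $u_{N-1}$ only the second.

Condition (L1) still holds, and all demands are still met. Condition (L2) could fail only for a pair $(w,v)$ in which $v$ is one of the two copies, and $w$ is $u_0$, $u_{N-1}$ or the other copy. In the original model such a $w$ saw at most two of the $v_i$. If $t(w)\triangleright t(v_0)$, then it saw all $A$-worlds for some $A\in t(v_0)$, and $v_0$ was rare. So (L2) holds, and Lemma 1 gives a model of $\alpha$.

This model has $d$ sources. In the first two, place $u_i$ at $(i,-i-1)$ for $0\le i<N$ and $v_i$ at $(i,-i)$ for $0\le i\le N$. Put all the $a_k$ strictly below these points and all the $b_k$ strictly above them. For each $k$, add a source with value $1$ at $a_k$, at every $v_i$, and at every $b_l$ with $l\ne k$, and with value $0$ elsewhere. The first two sources give the required relations among the $u_i$ and $v_i$. The others preserve all required relations and remove the unwanted pairs $(a_k,u_i)$, $(v_i,b_k)$, $(a_k,b_k)$, $(a_k,a_l)$ and $(b_l,b_k)$.

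It follows that any finite subset of $\mathrm{CO}_d$ is valid on $F_N$ for large $N$. The three rules preserve validity on a frame, so they cannot derive $\neg\chi_N$ from that subset. ∎

## 5 Concluding Remarks

We have determined the complexity and finite axiomatizability of the logic of inaccessible worlds for each number of sources. Although the language mentions only unanimous comparisons, it can force a number of sources exponential in the number of atoms. If it uses up all the sources available, it can address them individually, and three are then enough to enforce functional dependencies among exponentially many worlds. With no bound this cannot happen, and inference has the same complexity as in S4.

Several questions remain. We have not given an explicit infinite axiomatization of $\mathrm{CO}_d$ for $2\le d<\infty$. Our sources are unconstrained, whereas one might require them to agree on the most possible worlds. Finally, unanimity is only one way to combine rankings, and the same questions can be asked of the relation supported by a majority of the sources, which need not be transitive.
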